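\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Sh}{\widehat{\Sigma}}
\newcommand{\St}{\widetilde{\Sigma}}
\newcommand{\Zh}{\widehat{Z}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Lip}{Lip}

\title{Superfast singular value decomposition of the one-dimensional nonuniform discrete Fourier transform to high relative accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

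\begin{abstract}
A deterministic algorithm is presented for the singular value decomposition of any $m\times n$ one-dimensional type-II nonuniform discrete Fourier transform matrix with distinct $\tau$-bit sample locations. It uses $(m+n)(\tau+\log(m+n)+\log(1/\epsilon))^{O(1)}$ bit operations. Every singular value, however small, is obtained with relative error at most $\epsilon$, and the singular vector matrices are returned in a form that can be applied to a vector at the same cost. The condition number, which may be exponentially large in $n$, affects neither the cost nor the working precision. The established methods with this accuracy take cubic time. The result extends to Vandermonde and Cauchy matrices whose nodes are bounded by $2^\tau$, separated by $2^{-\tau}$, and confined to a one-dimensional set, such as a fixed number of lines and circles. It is a complexity bound with a large exponent, and no implementation is reported.
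\end{abstract}

\section{Introduction}
The one-dimensional type-II nonuniform discrete Fourier transform (NUDFT) maps $n$ Fourier coefficients to the values of their series at $m$ locations $p_j\in[0,1)$. Allowing nonzero row weights $w_j$, its matrix is the Vandermonde matrix
\begin{equation}\label{eq:V}
V_{jk}=w_j\gamma_j^{k-1},\qquad 1\le j\le m,\quad 1\le k\le n,
\end{equation}
with nodes $\gamma_j=e^{-2\pi ip_j}$. Wilber, Epperly, and Barnett \cite{WEB} solve least-squares problems with $V$ in nearly linear time by approximating a unitary transform of $V$ with a hierarchical matrix. They assume that $V$ has full numerical rank, and they leave regularization and underdetermined problems open.

Sampling sets with large gaps violate that assumption. For $n$ equispaced nodes on half of the circle, the condition number $\kappa_2(V)$ is already exponential in $n$ \cite{Barnett,SU}. An approximation that resolves the small singular values then needs $\Omega(n)$ correct digits, and the rank bound $O(\log n\log(1/\epsilon))$ of \cite{WEB} gives no compression. Yet the singular value decomposition (SVD) is what tells us which signals can be recovered from the samples, and at what noise level. We therefore consider the following task.

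\begin{center}
\fbox{\parbox{0.92\textwidth}{\textbf{Accurate NUDFT SVD problem.} Given the locations, the weights, and $0<\epsilon<1$, find every singular value of $V$ with relative error at most $\epsilon$, together with fast transforms to and from the bases of singular vectors.}}
\end{center}

Demmel \cite{Demmel} showed that relative accuracy is attainable at low precision, at a cost that is cubic in the dimension. We show that a nearly linear number of bit operations suffices.

\subsection{Problem formulation}
We treat the matrices \eqref{eq:V}, with nodes not necessarily on the unit circle, together with the Cauchy matrices
\begin{equation}\label{eq:C}
C_{ij}=\frac{u_iv_j}{x_i-y_j},\qquad 1\le i\le m,\quad 1\le j\le n.
\end{equation}
The \emph{nodes} are the $m$ points $\gamma_j$ in the first case and the $m+n$ points $x_i,y_j$ in the second. The \emph{scalings} are the numbers $w_j$, or $u_i$ and $v_j$.

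\begin{definition}
A subset of $\C$ is \emph{$K$-curvelike} if, for all $0<r\le s$, its intersection with any disk of radius $s$ can be covered by at most $Ks/r$ disks of radius $r$.
\end{definition}

Every subset of a line or circle is $5$-curvelike, and the constants add under unions. Clusters and gaps are not restricted. A single parameter will measure the precision of the problem.

\begin{assumption}\label{ass}
The integer $\tau\ge\max\{\log_2(m+n),\log_2(1/\epsilon)\}$ is such that:
\begin{enumerate}
\item The nodes form a $\tau$-curvelike set, have modulus at most $2^\tau$, and are at least $2^{-\tau}$ apart.
\item The scalings are nonzero, and the logarithms of their moduli lie in $[-2^\tau,2^\tau]$.
\item Each node can be evaluated with absolute error $2^{-p}$, and each scaling with relative error $2^{-p}$, in $(p+\tau)^{O(1)}$ bit operations.
\end{enumerate}
\end{assumption}

For an unweighted NUDFT whose locations are distinct binary fractions of $\tau_0$ bits, this holds with $\tau=O(\tau_0+\log(m+n)+\log(1/\epsilon))$. We count bit operations on a random access machine and write $\Ot(N)$ for $N\tau^{O(1)}$. Input vectors and parameters are floating point numbers of $\tau^{O(1)}$ bits. Unmarked norms are $2$-norms.

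\begin{theorem}\label{thm:main}
Let $A$ be a matrix \eqref{eq:V} or \eqref{eq:C} that satisfies Assumption~\ref{ass}, and let $\nu=\min(m,n)$. A deterministic algorithm computes, in $\Ot(m+n)$ bit operations, floating point numbers $\hat\sigma_1\ge\dots\ge\hat\sigma_\nu>0$ and a data structure with the following properties.
\begin{enumerate}
\item $|\hat\sigma_k-\sigma_k(A)|\le\epsilon\,\sigma_k(A)$ for every $1\le k\le\nu$.
\item There are $U\in\C^{m\times\nu}$ and $W\in\C^{n\times\nu}$ with orthonormal columns such that
\[
U\Sh W^*=(I+E)A,\qquad \Sh=\diag(\hat\sigma_k),\qquad \|E\|\le\epsilon .
\]
\item The data structure applies any of $U,U^*,W,W^*$ to a vector $z$, with error at most $\epsilon\|z\|$, in $\Ot(m+n)$ bit operations.
\end{enumerate}
\end{theorem}

The error in part 2 is multiplicative. Consequently, the accuracy of individual singular vectors is governed by the relative gaps between singular values \cite{EI}, as it is for the cubic algorithms.

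One decomposition also serves all Tikhonov parameters. For $\lambda>0$, let $R_\lambda=(A^*A+\lambda^2I)^{-1}A^*$, and let $R_0=A^\dagger$.

\begin{corollary}\label{cor}
Under the hypotheses of Theorem~\ref{thm:main}, for any $b\in\C^m$ and $\lambda\ge0$, one can compute $\hat x$ with $\|\hat x-R_\lambda b\|\le\epsilon\|R_\lambda\|\|b\|$ in $\Ot(m+n)$ bit operations. The same holds with $A^*$ in place of $A$.
\end{corollary}

This includes over- and underdetermined inversion of the type-I and type-II transforms.

\subsection{Reduction to a Cauchy matrix}\label{sec:reduction}
As in \cite{Demmel,WEB}, we pass from \eqref{eq:V} to \eqref{eq:C} with a Fourier matrix. We rotate the Fourier grid to keep it away from the nodes.

The $4m$th roots of unity are at least $1/m$ apart, so each $\gamma_j^n$ is closer than $1/(2m)$ to at most one of them. In $\Ot(m)$ operations we can therefore find such a root $\zeta$ with $|\gamma_j^n-\zeta|\ge1/(4m)$ for all $j$. Let $y_1,\dots,y_n$ be the $n$th roots of $\zeta$. The matrix $F_{lk}=y_k^{1-l}/\sqrt n$ is unitary and can be applied with an FFT. Summing a geometric series gives
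\[
(VF)_{jk}=\frac{w_j(\gamma_j^n-\zeta)\cdot y_k^{1-n}/\sqrt n}{\gamma_j-y_k}.
\]
If $|\gamma_j-y_k|\le1/n$, then $|\gamma_j^n-\zeta|\le3n|\gamma_j-y_k|$. Hence $|\gamma_j-y_k|\ge1/(12mn)$ in all cases, and $VF$ is a Cauchy matrix that satisfies Assumption~\ref{ass} after $\tau$ is increased by a constant factor.

It now suffices to treat $C$. Transposing if necessary, we take $m\ge n$. After an affine change of variable and another such increase of $\tau$, the nodes lie in the interior of the unit square and are at least $\delta=2^{-\tau}$ apart.

\subsection{A superfast SVD by windows}
Algorithm~\ref{alg} divides the spectrum into bands between consecutive powers of two, and solves one small problem for each band. It rests on three facts.
\begin{itemize}
\item \textbf{Superfast pivoting.} Row and column orders for which $C=XDY^*$, with moderately conditioned triangular factors and a nearly decreasing diagonal, can be found in $\Ot(m)$ operations. The logarithm of a Cauchy minor is a concave electrostatic energy. This bounds the number of exchanges in a local search, and each exchange has amortized cost $\tau^{O(1)}$.
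\item \textbf{Localization.} The singular triplets of size about $2^s$ are determined by a matrix $A_J$, where the \emph{window} $J$ indexes the pivots within a factor $2^{\tau^{O(1)}}$ of $2^s$. No gaps between pivots are required.
\item \textbf{Hierarchical structure at every scale.} Each $2^{-s}A_J$ has an accurate hierarchical approximation of rank $\tau^{O(1)}$, however small $2^s$ is. All of these approximations can be built in $\Ot(m)$ operations in total.
\end{itemize}

\begin{algorithm}[t]
\caption{SVD of a Cauchy matrix to high relative accuracy}\label{alg}
\begin{algorithmic}[1]
\State Order the rows and columns, and compute the pivots $d_k$ (Theorem~\ref{thm:ldu}).
\State List the nonempty windows $J(s)$ in \eqref{eq:windows}, and compress the matrices $2^{-s}A_{J(s)}$ (Lemma~\ref{lem:build}).
\State Decompose each of them to absolute accuracy (Lemma~\ref{lem:eig}).
\State Choose cuts $t_s\in[2^s,2^{s+1}]$, and keep from window $s$ the triplets between $t_s$ and $t_{s+1}$ (Section~\ref{sec:assemble}).
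\end{algorithmic}
\end{algorithm}

\subsection{Related work}
The closest work on accuracy is that of Demmel \cite{Demmel} and Demmel et al.\ \cite{DGESVD}. They compute a rank-revealing factorization $XDY^*$ by complete pivoting and then apply dense QR and Jacobi iterations, for a total of about $mn^2$ operations. Haut and Beylkin \cite{HB} reduce the cost of a related con-eigenvalue problem when only the leading values are wanted. Accurate least-squares solutions are obtained from the same factorization in \cite{CCDM}; see \cite{Drmac} for a survey of accurate methods. We know of no published subquadratic algorithm that gives all singular values of a general NUDFT matrix to high relative accuracy.

Superfast eigensolvers for hierarchical matrices \cite{VXCB,OX} descend from the divide-and-conquer method of Gu and Eisenstat \cite{GE95}. Their errors are proportional to the norm of the matrix. We use this method on each window. The other tools of Section~\ref{sec:hodlr} are also known in substance \cite{GR,Hackbusch,AD}, and we include proofs because we need bit costs and general node sets. Moroz \cite{Moroz} obtained nearly linear bit complexity for the forward Vandermonde product with nodes in the unit disk.

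Pivoting by locally maximal volume is a standard route to rank-revealing factorizations \cite{GE96,Pan,DGTY}. Gilles and Wilber \cite{GW} use Barnes--Hut estimates to choose pivots in Cauchy-like matrices, spending at least linear time on each pivot. Our search solves a discrete version of a constrained energy problem \cite{DS} by exchanging the most violating pair, a rule familiar from support vector machines \cite{LS}. Its data structure uses the batching of Bentley and Saxe \cite{BS}. Finally, Schur complements are known to govern the spectra of graded matrices \cite{SZ}. Section~\ref{sec:windows} develops a form of this principle that needs no gaps and preserves hierarchical structure.

\subsection{Organization}
Section~\ref{sec:hodlr} collects tools for hierarchical matrices. Section~\ref{sec:pivot} gives the pivoting algorithm, and Section~\ref{sec:windows} analyzes and constructs the windows. Theorem~\ref{thm:main} and Corollary~\ref{cor} are proved in Section~\ref{sec:assemble}. Section~\ref{sec:ext} lists consequences and limitations.

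\section{Hierarchical matrices on curvelike sets}\label{sec:hodlr}
A dyadic square is \emph{occupied} if it contains a node. Since the nodes are curvelike,
\begin{equation}\label{eq:count}
\text{the nodes in a square of side $s$ occupy $O(\tau s/r)$ dyadic squares of side $r\le s$.}
\end{equation}
Membership in squares and rectangles is decided using fixed roundings of the nodes to within $\delta/1000$. This affects only the constants below.

\subsection{A partition of the nodes}
The matrices in this section have rows labeled by distinct nodes and columns labeled by distinct nodes. A node may label both a row and a column. Fix a binary tree of nested sets of nodes, called \emph{cells}, whose leaves contain at most one node. An entry with different row and column labels lies in exactly one block $A(c,c')$ with $c,c'$ siblings.

We say that $A$ is a hierarchical off-diagonal low rank (HODLR) matrix of \emph{width} $\rho$ if each sibling block is stored as a product $GH^*$ of factors with at most $\rho$ columns, and every stored number has at most $\rho$ bits on either side of the binary point. Entries with equal labels are stored directly.

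\begin{lemma}\label{lem:kernel}
In $\Ot(m+n)$ operations one can construct a tree of depth $O(\tau)$ with the following property. Consider a matrix with $N$ labels and entries $(z-z')^{-1}$, $(z-z')^{-2}$, or $\log(z-z')$, set to zero when $z=z'$. For a suitable entrywise choice of branch, a HODLR approximation with error $2^{-p}$ and width $(p+\tau)^{O(1)}$ can be computed in $N(p+\tau)^{O(1)}$ operations.
\end{lemma}

\begin{proof}
Start from the unit square. Cut each rectangle that contains two or more nodes by a line perpendicular to a longest side, through the middle half of that side. Two cuts shorten the longest side by a factor of at least $4/3$, so the depth is $O(\tau)$.

To position the cut, let $s$ be the length of the longest side. Call a dyadic square of side $r\in[\delta/8,s]$ \emph{exposed} if it contains a node of the cell and is within $4r$ of the line. A given square is exposed for a fraction $O(r/s)$ of the admissible positions. By \eqref{eq:count}, the average number of exposed squares, summed over the $O(\tau)$ values of $r$, is $O(\tau^2)$. We find the best position by sorting the endpoints of the intervals of exposure. This costs $\tau^{O(1)}$ per node of the cell.

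For $z,z'$ in the two children of the cell, take the largest $r$ for which their dyadic squares $P,P'$ of side $r$ do not touch. The parents of $P$ and $P'$ touch, so the coordinates of $z,z'$ differ by less than $4r$. Thus $P$ is exposed, and there are $O(1)$ choices of $P'$ for each $P$. The sibling block is thereby partitioned into $O(\tau^2)$ submatrices. On each one, the Taylor series of the kernel in $z$ about the center of $P$ converges with ratio below $1/2$. Keeping $O(p+\tau)$ terms gives entrywise error at most $2^{-p}/N$, with explicit factors.
\end{proof}

The lemma also applies to a matrix \eqref{eq:C} of norm at most $2^p$. Indeed, after rescaling so that $\max|v_j|$ is about $1$, we have $|u_i|=O(2^p)$ for all $i$.

\subsection{Arithmetic}
\begin{lemma}\label{lem:arith}
Let $A,B$ be HODLR matrices of width $\rho$, with compatible labels, $N$ in total. Each of the following takes $N(\rho+p+\tau)^{O(1)}$ operations, and the resulting matrices have width $(\rho+p+\tau)^{O(1)}$.
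\begin{enumerate}
\item[(a)] Form $A^*$, a submatrix, $A+B$, $AB$, or the product of $A$ with a $p$-bit fixed point vector, exactly.
\item[(b)] If $A$ is Hermitian and $A\succeq2^{-\rho}I$, approximate $A^{-1}$ or $A^{\pm1/2}$ with error $2^{-p}$.
\item[(c)] Suppose that $\|A\|\le2^p$ and that $A$ is within $\eta\ge2^{-p}$ of some HODLR matrix of width $\rho_0$. Given $\rho_0$, find a HODLR matrix of width $O(\rho_0+p+\tau)$ within $O(\tau\eta)$ of $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Only $AB$ needs comment. For siblings $c,c'$,
\[
(AB)(c,c')=A(c,c)B(c,c')+A(c,c')B(c',c')+\sum_aA(c,a')B(a',c'),
\]
where $a$ runs over their common ancestors other than the root, and $a'$ is the sibling of $a$. Each term has rank at most $\rho$. The first two require $\rho$ matrix--vector products with a diagonal block. Each remaining term is a submatrix of $A(a,a')B(a',a)$, whose factors are computed once for each $a$. Entries with equal labels are obtained from the same factors.

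(b) Write $A=A_0+GH^*$, where $A_0$ consists of the two diagonal blocks and $G,H$ have $2\rho$ columns. Then
\[
A^{-1}=A_0^{-1}-A_0^{-1}G\,(I+H^*A_0^{-1}G)^{-1}H^*A_0^{-1}.
\]
Apply this formula recursively. Each cell contributes one correction of rank at most $2\rho$. The diagonal blocks inherit the lower bound on $A$, and $(I+H^*A_0^{-1}G)^{-1}=I-H^*A^{-1}G$. All matrices in the formula therefore have norm $2^{O(\rho+\tau)}$, and errors grow by at most such a factor per level. A working precision of $p+O(\tau(\rho+\tau))$ bits suffices.

For the square roots, use $A^{1/2}=AA^{-1/2}$ and
\begin{equation}\label{eq:sqrt}
A^{-1/2}=\frac2\pi\int_{-\infty}^\infty e^t(e^{2t}I+A)^{-1}\,dt .
\end{equation}
At an eigenvalue $\lambda$, the integrand is $\frac12\lambda^{-1/2}\operatorname{sech}(t-\frac12\log\lambda)$. By Poisson summation, the trapezoidal rule with step $h\le1$ has relative error $O(e^{-\pi^2/h})$. After truncation of the tails, $O((p+\rho+\tau)^2)$ inverses suffice.

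(c) Every sibling block of $A$ has $\sigma_{\rho_0+1}\le\eta$. Truncate it to rank at most $\rho_0$, with additional error $2^{-p}$, using QR factorizations of its factors and an SVD of the small core. Round the resulting factors, and the entries with equal labels, to $O(p+\tau)$ bits. The blocks on one level occupy disjoint rows and columns, so each level contributes error $O(\eta)$.
\end{proof}

\subsection{Eigendecomposition to absolute accuracy}
\begin{lemma}\label{lem:eig}
Let $H$ be a Hermitian HODLR matrix of width $\rho$ with $N$ labels. In $N(\rho+p+\tau)^{O(1)}$ operations one can compute a real diagonal $\Lambda$ and a representation of a unitary $Z$ with $\|H-Z\Lambda Z^*\|\le2^{-p}$. At the same cost, $Z$ or $Z^*$ can be applied to a unit vector with error $2^{-p}$.
\end{lemma}

\begin{proof}
Since $2(ab^*+ba^*)=(a+b)(a+b)^*-(a-b)(a-b)^*$, the matrix $H$ is the direct sum of its two diagonal blocks plus at most $2\rho$ terms $\pm aa^*$. Decompose the blocks recursively, and absorb these terms one at a time. By symmetry we consider the plus sign.

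Let $\eta=2^{-c(\rho+p+\tau)}$ with $c$ a large constant, and let $Z\Lambda Z^*$ be the current decomposition. Compute $g\approx Z^*a$ with error $\eta$. Absorb a permutation and a diagonal unitary into $Z$, so that the $\lambda_i$ increase and $g\ge0$. Round each $g_i$ up to a positive multiple of $\eta$, and replace $\lambda_i$ by $\lambda_i+i\eta$. These steps perturb the matrix by at most $2^{O(\rho+\tau)}\eta$.

The eigenvalues $\lambda_j'$ of $\Lambda+gg^T$ interlace the $\lambda_i$ and are the zeros of
\[
f(t)=1+\sum_i\frac{g_i^2}{\lambda_i-t}.
\]
If $\lambda_i$ is the pole nearest to $\lambda_j'$, the other poles are at least $\eta/2$ away from $\lambda_j'$. Thus $\eta^2/|\lambda_i-\lambda_j'|\le1+2\|g\|^2/\eta$, which gives $|\lambda_i-\lambda_j'|\ge\eta^4$. Also $f'\ge\eta^3$ on $[\min\lambda_i,\max\lambda_i+\|g\|^2]$, away from the poles.

Bisect for all zeros simultaneously, staying $\eta^4$ away from the poles. Each round is one kernel summation on the real line, to which Lemma~\ref{lem:kernel} applies with its own tree and with $O(\log(1/\eta))$ in place of $\tau$. By the bound on $f'$, an evaluation error $e$ can give a wrong sign only within $e\eta^{-3}$ of the zero. Hence $O(\log(1/\eta))$ rounds locate the zeros to any fixed power of $\eta$.

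The exact eigenvector matrix has entries $g_i/\bigl((\lambda_i-\lambda_j')f'(\lambda_j')^{1/2}\bigr)$. By the same separation bound and Lemma~\ref{lem:kernel}, it and its transpose can be applied to any fixed power of $\eta$. We append this orthogonal factor to $Z$ and replace $\Lambda$ by the computed zeros.

Since all factors are unitary, the perturbations from successive updates add, and their sum is below $2^{-p}$ for large $c$. Errors in applying the factors also add. Each cell contributes $O(\rho)$ factors of its own size, which gives the stated costs.
\end{proof}

\section{A superfast rank-revealing factorization}\label{sec:pivot}

\subsection{Block elimination}
Select a set $S$ of rows and a set $S'$ of columns of a Cauchy matrix, with $|S|=|S'|=k$. Partition the matrix so that $C_{11}=C(S,S')$, and put
\[
\psi(z)=\frac{\prod_{a\in S}(z-x_a)}{\prod_{b\in S'}(z-y_b)},\qquad
\tilde u_i=u_i\psi(x_i),\qquad \tilde v_j=v_j/\psi(y_j).
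\]
When $\psi$ is evaluated at a selected node, the vanishing factor is omitted. For $a\in S$, $b\in S'$, $i\notin S$, and $j\notin S'$, we have the classical formulas
\begin{equation}\label{eq:elim}
\begin{aligned}
(C_{21}C_{11}^{-1})_{ia}&=\frac{\tilde u_i}{\tilde u_a(x_i-x_a)},&
(C_{11}^{-1}C_{12})_{bj}&=\frac{\tilde v_j}{\tilde v_b(y_j-y_b)},\\
(C_{11}^{-1})_{ba}&=\frac{1}{\tilde u_a\tilde v_b(y_b-x_a)},&
(C/C_{11})_{ij}&=\frac{\tilde u_i\tilde v_j}{x_i-y_j},
\end{aligned}
\end{equation}
where $C/C_{11}$ is the Schur complement. To verify them, interpolate at the $x_a$ from the span of the functions $1/(z-y_b)$. The cardinal functions are $\psi(z)/(\psi(x_a)(z-x_a))$, their residues give the inverse, and the interpolation remainder of $1/(z-y)$ is $\psi(z)/(\psi(y)(z-y))$. The second formula follows by transposition.

All four matrices are again Cauchy matrices. We store the logarithms of their scalings, which are updated modulo $2\pi i$ by one product with the logarithmic kernel of Lemma~\ref{lem:kernel}. Errors in these logarithms add under repeated elimination. Each resulting scaling is an original one multiplied or divided by at most $2n$ node differences, so its logarithm has size $2^{O(\tau)}$.

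\subsection{An electrostatic perspective}
Give each row node the charge $q_z=1$ and each column node the charge $q_z=-1$. Let $h_z$ be the logarithm of the modulus of its scaling, and let $\chi$ be the indicator vector of the selected nodes. Define
\[
\cK_{zz'}=\log\max(|z-z'|,\delta/2),\qquad
\Phi(\chi)=\sum_zh_z\chi_z+\frac12\sum_{z,z'}q_zq_{z'}\cK_{zz'}\chi_z\chi_{z'}.
\]
Cauchy's determinant formula says that $\Phi=\log|\det C_{11}|+k\log(\delta/2)$. The gradient of $\Phi$ is
\begin{equation}\label{eq:grad}
g_z=h_z+q_z\sum_{z'}\cK_{zz'}q_{z'}\chi_{z'} .
\end{equation}
At a row node, $g_z=\log|\tilde u_z|+\chi_z\log(\delta/2)$. At a column node the same holds with $\tilde v_z$.

An \emph{exchange} selects a new node $z$ and releases a selected node $z'$ of the same charge. Let $\Gamma$ be the maximum of zero and of $g_z-g_{z'}$ over all exchanges. Let $\Phi^*$ be the maximum of $\Phi$ over selections of $k$ rows and $k$ columns.

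\begin{lemma}\label{lem:concave}
We have $\Phi^*-\Phi(\chi)\le2k\Gamma$. An exchange increases $\Phi$ by at least $g_z-g_{z'}-\log(4/\delta)$.
\end{lemma}

\begin{proof}
Spread a unit mass uniformly over the circle of radius $\delta/2$ about each node. By the mean value property, $-\cK$ is the matrix of mutual logarithmic energies of these measures. A compactly supported signed measure of total mass zero, whose two parts have finite energy, has nonnegative logarithmic energy \cite[Lemma I.1.8]{ST}. Hence $c^T\cK c\le0$ for real $c$ with $\sum c_z=0$.

For another selection $\chi'$, take $c_z=q_z(\chi_z'-\chi_z)$. Expanding the quadratic gives $\Phi(\chi')-\Phi(\chi)\le g^T(\chi'-\chi)$. The two selections differ by at most $2k$ exchanges, which proves the first claim. For a single exchange, the expansion gives exactly $g_z-g_{z'}-\log(2|z-z'|/\delta)$.
\end{proof}

\subsection{Tracking the potential}
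An exchange alters every entry of $g$, so we cannot afford to update $g$ explicitly. The next lemma uses the fact that the potential of $t$ charges is well approximated on the nodes by a step function with $\Ot(t)$ pieces.

\begin{lemma}\label{lem:track}
Consider a subproblem with $N$ nodes. Suppose that $\chi$ starts at zero and is changed one entry at a time, at most $2^{O(\tau)}$ times. One can maintain implicit integers $\hat g_z$ with $|\hat g_z-g_z|=O(\tau^2)$, and report after each change the exchange that maximizes $\hat g_z-\hat g_{z'}$. The first $t$ changes cost $\Ot(N+t)$ operations.
\end{lemma}

\begin{proof}
Each change places a charge $\pm1$ at a node. First consider a fixed batch of $t$ charges, and let $t_P$ count those in a square $P$, with multiplicity and without sign. We use dyadic squares with sides from $\delta/2$ to $1$. For each $P$ of side $\ell$ with $t_P\ge1$, mark every occupied square that has side in $[\ell/t_P,\ell]$ and lies in the $3\times3$ block of squares centered on $P$.

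By \eqref{eq:count}, $P$ marks $O(\tau t_P)$ squares, which can be listed from a quadtree of the $N$ nodes. Thus $\Ot(t)$ squares are marked in total. The parent of a marked square is marked. The nodes are therefore partitioned into $\Ot(t)$ pieces: the marked squares of side $\delta/2$, which contain one node each, and the unmarked occupied children of marked squares.

Let $P'$ be an unmarked piece of side $r$. For dyadic $\ell\in[r,1]$, each of the at most nine squares of side $\ell$ whose block contains $P'$ holds fewer than $\ell/r$ charges. So there are no charges closer than $r$ to $P'$, and fewer than $9\ell/r$ closer than $\ell$. The charges at distances in $[\ell/2,\ell)$ contribute at most
\[
(9\ell/r)\cdot(2/\ell)\cdot\sqrt2\,r=O(1)
\]
to the oscillation of the potential on $P'$. Since $t<1/r$, the same is true of the charges at distance at least $1$. The total oscillation is $O(\tau)$. Evaluate the potential at one node of each piece by Lemma~\ref{lem:kernel}, and round to an integer. This produces a step function with error $O(\tau)$ in $\Ot(t)$ operations.

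Now split the history of changes into batches according to the binary expansion of its length. At any time there are $O(\tau)$ batches, so the sum of their step functions has error $O(\tau^2)$. A batch of size $2^j$ is created, and later discarded, at most once per $2^j$ changes.

List the nodes in depth-first quadtree order, so that each piece is an interval. For the rows, and separately for the columns, keep a balanced tree on this list with the rounded $h_z$ at its leaves. Each vertex stores an additive offset, and the largest unselected and smallest selected values below it. Adding a constant on an interval, changing a selection, and reading the extrema each touch $O(\log N)$ vertices. Step functions are added or subtracted, with the sign in \eqref{eq:grad}, as batches are created or discarded. The amortized cost is $\tau^{O(1)}$ per change.
\end{proof}

\subsection{The factorization}
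\begin{lemma}\label{lem:block}
For a Cauchy subproblem with $N$ nodes and any $k$ not exceeding either dimension, one can find in $\Ot(N)$ operations a $k\times k$ block $C_{11}$ such that
\[
\|C_{21}C_{11}^{-1}\|,\quad\|C_{11}^{-1}C_{12}\|,\quad\|C_{11}^{-1}\|\,\|C/C_{11}\|\ \le\ 2^{O(\tau^2)}.
\]
\end{lemma}

\begin{proof}
Let $\Theta=O(\tau^2)$ bound both $\log(4/\delta)$ and the error in Lemma~\ref{lem:track}. Start from any selection. While the largest estimated difference $\hat\Gamma=\hat g_z-\hat g_{z'}$ exceeds $8\Theta$, perform that exchange.

Since $\Gamma\le\hat\Gamma+2\Theta$, Lemma~\ref{lem:concave} shows that the gain is at least
\[
\hat\Gamma-3\Theta\ \ge\ \max\{\Gamma/2,\,1\}\ \ge\ \max\{(\Phi^*-\Phi)/(4k),\,1\}.
\]
Initially $\Phi^*-\Phi\le2^{O(\tau)}$, so the search stops after $O(k\tau)$ exchanges. At that point $\Gamma\le10\Theta$. Hence $|\tilde u_i/\tilde u_a|$ and $|\tilde v_j/\tilde v_b|$ are at most $e^{10\Theta}\delta/2$ for all selected $a,b$ and unselected $i,j$. Substituting in \eqref{eq:elim} gives the three bounds.
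\end{proof}

\begin{theorem}\label{thm:ldu}
Let $C$ be normalized as in Section~\ref{sec:reduction}. There is a known $\mu=2^{O(\tau^3)}$, with $\mu\ge2^\tau$, for which the following holds. In $\Ot(m)$ operations one can order the rows and columns so that
\[
C=XDY^*,\qquad D=\diag(d_1,\dots,d_n),
\]
where $X\in\C^{m\times n}$ is unit lower trapezoidal with top square block $X_0$, $Y$ is unit lower triangular, and
\begin{equation}\label{eq:ldu}
\|X\|,\ \|X_0^{-1}\|,\ \|Y\|,\ \|Y^{-1}\|\le\mu,\qquad |d_j|\le\mu|d_i|\quad(i\le j).
\end{equation}
The algorithm also returns each $d_k$ with relative error at most $1/10$.
\end{theorem}

\begin{proof}
If $m>n$, Lemma~\ref{lem:block} with $k=n$ gives $C=\left[\begin{smallmatrix}I\\C_{21}C_{11}^{-1}\end{smallmatrix}\right]C_{11}$, which reduces the problem to a square one. For a square matrix of order at least two, apply the lemma with $k$ equal to half the order, rounded up, and write
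\[
C=\begin{bmatrix}I&0\\C_{21}C_{11}^{-1}&I\end{bmatrix}
\begin{bmatrix}C_{11}&0\\0&C/C_{11}\end{bmatrix}
\begin{bmatrix}I&C_{11}^{-1}C_{12}\\0&I\end{bmatrix}.
\]
Recurse on the two Cauchy matrices in the middle. The $1\times1$ matrices at the bottom of the recursion are the pivots. There are $O(\tau)$ levels. Each costs $\Ot(m)$ and multiplies the bounds on the triangular factors and their inverses by $2^{O(\tau^2)}$.

For $i<j$, consider the step that separates these indices. Write $C_{11}=X_1D_1Y_1^*$ and $C/C_{11}=X_2D_2Y_2^*$ for its two subproblems. Then
\[
|d_j/d_i|\le\|D_2\|\,\|D_1^{-1}\|
=\|X_2^{-1}(C/C_{11})Y_2^{-*}\|\,\|Y_1^*C_{11}^{-1}X_1\|\le2^{O(\tau^3)},
\]
by the third bound of Lemma~\ref{lem:block}.
\end{proof}

The factors $X$ and $Y$ are never formed.

\section{The windows of $C$}\label{sec:windows}
Let $X=QR$ and $Y=Q'R'$ be thin QR factorizations. They appear only in the analysis. By \eqref{eq:ldu}, the triangular matrices $R,R',X_0,Y$ and their inverses have norm at most $\mu$. The same is then true of their contiguous diagonal blocks and the inverses of those blocks.

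A \emph{window} is a set $J=(\alpha,\beta]=\{\alpha+1,\dots,\beta\}$ with $0\le\alpha\le\beta\le n$. Let $X_J,Q_J$ denote the columns indexed by $J$, and let $\Pi_\alpha$ be the orthogonal projector onto the span of the first $\alpha$ columns of $X$. Define
\begin{equation}\label{eq:B}
B_J=(I-\Pi_\alpha)X_JX_{JJ}^{-1}=Q_JR_{JJ}X_{JJ}^{-1},\qquad
M_J=B_J^*B_J,\qquad \Omega_J=B_JM_J^{-1/2}.
\end{equation}
The singular values of $B_J$ lie in $[\mu^{-2},\mu^2]$, and $\Omega_J$ has orthonormal columns. We label the columns of $B_J$ by the nodes $x_i$, $i\in J$. Define $B_J',M_J',\Omega_J'$ in the same way from $Y$, with labels $y_j$.

The matrix $C_J=X_{JJ}D_{JJ}Y_{JJ}^*$ is a leading block of the Schur complement of $C$ after $\alpha$ pivots, so it is a Cauchy matrix. The \emph{window matrix} is
\begin{equation}\label{eq:AJ}
A_J=M_J^{1/2}C_J(M_J')^{1/2}.
\end{equation}
By \eqref{eq:B}, it satisfies
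\begin{equation}\label{eq:embed}
\Omega_JA_J\Omega_J'^*=Q_J\,(R_{JJ}D_{JJ}R_{JJ}'^*)\,Q_J'^* .
\end{equation}

From the computed pivots, find integers $\tilde e_k$ with $2^{\tilde e_k-2}\le|d_k|\le2^{\tilde e_k}$, and set $e_k=\max_{j\ge k}\tilde e_j$. This sequence is nonincreasing, and $2^{e_k}/(4\mu)\le|d_k|\le2^{e_k}$ by \eqref{eq:ldu}. Fix a positive integer $\Delta=O(\log\mu)$, to be chosen in Section~\ref{sec:assemble}. For every integer $s$, put
\begin{equation}\label{eq:windows}
J(s)=(\alpha_s,\beta_s],\qquad
\alpha_s=\#\{k:e_k>s+\Delta\},\qquad \beta_s=\#\{k:e_k\ge s-\Delta\}.
\end{equation}
An index $k$ lies in $J(s)$ exactly when $|e_k-s|\le\Delta$. The nonempty windows can therefore be listed directly, and
\begin{equation}\label{eq:total}
\sum_s|J(s)|=(2\Delta+1)n=\Ot(n).
\end{equation}

\subsection{Localization of the singular triplets}
Let $\cH(A)=\left[\begin{smallmatrix}0&A\\A^*&0\end{smallmatrix}\right]$. Its positive eigenvalues are the nonzero singular values of $A$, and the corresponding eigenvectors stack the left and right singular vectors. We use the inequality \cite{Kittaneh}
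\begin{equation}\label{eq:lip}
\|f(H)-f(H')\|_F\le\Lip(f)\,\|H-H'\|_F,
\end{equation}
valid for Hermitian $H,H'$ and any $f$ that is Lipschitz on an interval containing both spectra. Also, if $f(0)=0$ and $\Omega,\Omega'$ have orthonormal columns, then
\begin{equation}\label{eq:iso}
f(\cH(\Omega A\Omega'^*))=(\Omega\oplus\Omega')\,f(\cH(A))\,(\Omega\oplus\Omega')^*.
\end{equation}

\begin{lemma}\label{lem:local}
Let $s$ be an integer, let $J=J(s)$, and let $f:\mathbb R\to\mathbb R$ be Lipschitz with support in $[2^{s-1},2^{s+2}]$. Then
\[
\bigl\|f(\cH(C))-(\Omega_J\oplus\Omega_J')f(\cH(A_J))(\Omega_J\oplus\Omega_J')^*\bigr\|
\le100\sqrt n\,\mu^3\,2^{s-\Delta}\Lip(f).
\]
If $J$ is empty, the second term is read as zero.
\end{lemma}

\begin{proof}
We remove the small pivots from the matrix, and then the large pivots from its inverse. Write $J=(\alpha,\beta]$. For any window $J_1$, put $G_{J_1}=R_{J_1J_1}D_{J_1J_1}R_{J_1J_1}'^*$, and abbreviate $G=G_{(0,n]}$ and $G_1=G_{(0,\beta]}$. Then $C=QGQ'^*$.

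Since $R$ and $R'$ are upper triangular, replacing $d_k$ by zero for $k>\beta$ turns $G$ into $G_1\oplus0$. These pivots have modulus at most $2^{s-\Delta}$, so
\begin{equation}\label{eq:drop1}
\|G-G_1\oplus0\|\le\mu^22^{s-\Delta}.
\end{equation}
Similarly, replacing $1/d_k$ by zero for $k\le\alpha$ in the factored form of $G_1^{-1}$ gives $0\oplus G_J^{-1}$. Here we use that rows $J$ of the inverse of the leading $\beta\times\beta$ block of $R$ are $[\,0\ \ R_{JJ}^{-1}\,]$, and likewise for $R'$. These pivots have modulus at least $2^{s+\Delta}/(4\mu)$, so
\begin{equation}\label{eq:drop2}
\|G_1^{-1}-0\oplus G_J^{-1}\|\le4\mu^32^{-s-\Delta}.
\end{equation}

Let $\tilde f(t)=f(1/t)$, with $\tilde f(0)=0$. Then $\Lip(\tilde f)\le2^{2s+4}\Lip(f)$, and $f(\cH(A))=\tilde f(\cH(A^{-*}))$ for invertible $A$. Apply \eqref{eq:lip} with $f$ to \eqref{eq:drop1} and with $\tilde f$ to \eqref{eq:drop2}. By \eqref{eq:iso}, padding with zeros commutes with both functions. We obtain
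\[
\|f(\cH(G))-f(\cH(0\oplus G_J\oplus0))\|\le\sqrt{2n}\,(\mu^2+64\mu^3)\,2^{s-\Delta}\Lip(f).
\]
Conjugate by $Q\oplus Q'$, and use \eqref{eq:embed} and \eqref{eq:iso}.
\end{proof}

\subsection{Constructing the window matrices}
Each $M_J$ involves all $m$ rows of $C$, and there may be more than $n$ windows. We therefore compute small windows from larger ones.

Let $J_1=(\alpha_1,\beta_1]$ be contained in $J=(\alpha,\beta]$, and put $J_0=(\alpha,\alpha_1]$. Define
\[
L_0=X_{JJ_0}X_{J_0J_0}^{-1},\qquad L_1=X_{JJ_1}X_{J_1J_1}^{-1}.
\]
Both have norm at most $\mu^2$. By triangularity, $L_0=C_J(J,J_0)\,C_J(J_0,J_0)^{-1}$, and $L_1$ consists of columns $J_1$ of the analogous matrix for $J_0\cup J_1$. By \eqref{eq:elim}, each is assembled from identity and zero blocks and one Cauchy block. The scalings of these blocks, and those of $C_{J_1}$, follow from the scalings of $C_J$ in $\Ot(|J|)$ operations.

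From \eqref{eq:B}, we have $B_JL_0=B_{J_0}$ and $B_JL_1=(I-\Pi_\alpha)X_{J_1}X_{J_1J_1}^{-1}$. Removing from the latter its projection onto the range of $B_{J_0}$, which is the range of $Q_{J_0}$, gives $B_{J_1}$. Thus
\begin{equation}\label{eq:transfer}
B_{J_1}=B_JT,\qquad M_{J_1}=T^*M_JT,\qquad
T=L_1-L_0(L_0^*M_JL_0)^{-1}L_0^*M_JL_1 .
\end{equation}
If $J_0$ is empty, then $T=L_1$. The same relations hold for the primed matrices.

\begin{lemma}\label{lem:build}
Let $p=\tau^{O(1)}$. In $\Ot(m)$ operations one can compute HODLR approximations, of width $\tau^{O(1)}$ and error $2^{-p}$, to all the matrices $2^{-s}A_{J(s)}$. At the same cost, the block rows $[\,\Omega_{J(s)}\,]_s$ and $[\,\Omega'_{J(s)}\,]_s$, or their adjoints, can be applied to a unit vector with error $2^{-p}$.
\end{lemma}

\begin{proof}
List the nonempty windows by decreasing $s$, so that both endpoints are nondecreasing. Build a balanced binary tree on this list; its depth is $O(\tau)$. Attach $(0,n]$ to the root, and attach to every other vertex the smallest window containing its leaves. If those leaves run from $s$ down to $s'$, this window has length $\alpha_{s'}-\alpha_s+|J(s')|$. By \eqref{eq:total}, the lengths on any one level sum to $\Ot(n)$.

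At the root, $B_{(0,n]}=XX_0^{-1}$ is an identity block above a Cauchy block, so Lemmas~\ref{lem:kernel} and \ref{lem:arith} approximate it and $M_{(0,n]}$. We descend using \eqref{eq:transfer}, with tolerance $2^{-p'}$ in every operation, and keep the approximations of Hermitian matrices Hermitian. We must control the errors and the widths.

The only matrix inverted in \eqref{eq:transfer} is $L_0^*M_JL_0=M_{J_0}$. Hence all intermediate matrices have norm $\mu^{O(1)}$, and one step multiplies small errors by at most $\mu^{O(1)}$.

For the widths, observe that any $M_{J_1}$ is also given by a \emph{single} application of \eqref{eq:transfer} with $J=(0,n]$. That is a formula of fixed length in three matrices covered by Lemma~\ref{lem:kernel}. By Lemma~\ref{lem:arith}(a,b), $M_{J_1}$ is within $2^{-p'}$ of a HODLR matrix of width $\rho_0=(p'+\tau)^{O(1)}$, where $\rho_0$ does not depend on $J_1$. We use only the existence of this approximation. It allows us to recompress by Lemma~\ref{lem:arith}(c) after each step of the descent, so the widths do not grow from level to level.

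The error $e$ at a parent thus becomes at most $\mu^{O(1)}(e+2^{-p'})$ at a child. Taking $p'=p+O(\tau\log\mu)$ makes the errors at the leaves smaller than $2^{-p}$ by any fixed power of $\mu$. A step costs $\Ot(|J|)$, so each level below the root costs $\Ot(n)$.

At a leaf $J=J(s)$, the Cauchy matrix $2^{-s}C_J$ has norm at most $\mu^22^\Delta=\mu^{O(1)}$. By \eqref{eq:sqrt}, errors in $M_J$ are amplified by at most $\mu^{O(1)}$ in $M_J^{\pm1/2}$. Lemmas~\ref{lem:kernel} and \ref{lem:arith} now give \eqref{eq:AJ} to the required accuracy.

To form $\sum_s\Omega_{J(s)}z_s$, multiply each $z_s$ by $M_{J(s)}^{-1/2}$. Then move up the tree, multiplying by the stored matrices $T$ and adding the contributions of siblings, and finish with $B_{(0,n]}$. The adjoint reverses these steps. Costs and error growth per level are as before. The primed matrices are handled identically.
\end{proof}

\section{Assembling the decomposition}\label{sec:assemble}
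Neighboring windows overlap, and they may choose different bases for a cluster of singular values. We avoid conflicts by placing the band boundaries in small gaps of the spectrum.

\subsection{The singular values and vectors}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemmas~\ref{lem:build} and \ref{lem:eig} to $\cH(2^{-s}A_{J(s)})$ for each nonempty window, with combined error $2^{-\Delta}$. Multiply the eigenvalues by $2^s$ to get $\Lambda^{(s)}$. Multiply the unitary factor by $\Omega_{J(s)}\oplus\Omega'_{J(s)}$ to get a matrix $Z^{(s)}$ with orthonormal columns. For an empty window, both are empty. By Lemma~\ref{lem:local} and \eqref{eq:lip}, for all $s$ and all Lipschitz $f$ supported in $[2^{s-1},2^{s+2}]$,
\begin{equation}\label{eq:key}
\|f(\cH(C))-Z^{(s)}f(\Lambda^{(s)})Z^{(s)*}\|\le\eta\,2^s\Lip(f),\qquad
\eta=102\sqrt n\,\mu^32^{-\Delta}.
\end{equation}
Let $\theta$ be the largest power of two not exceeding $1/(16(2\Delta+1)n)$, and let $\eta'=9\eta/\theta$. Since $\mu\ge\max(n,1/\epsilon)$, we can choose $\Delta=O(\log\mu)$ so that
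\[
\eta'\le\frac{\epsilon}{100\sqrt n}.
\]

\emph{Choosing the cuts.} We seek $\xi\in[1,2]$ such that, with $t_s=\xi2^s$, every entry of $\Lambda^{(s)}$ is at least $\theta2^s$ away from both $t_s$ and $t_{s+1}$. There are more than $1/(2\theta)$ multiples of $2\theta$ in $[1,2]$. Each of the $2(2\Delta+1)n$ computed eigenvalues excludes at most two of them, so a scan finds an admissible $\xi$.

Apply \eqref{eq:key} to the tent function of height one supported on $[t_s-\theta2^s,t_s+\theta2^s]$. It vanishes on the entries of $\Lambda^{(s)}$, so $\|f(\cH(C))\|\le\eta/\theta<1/2$. Thus, for every $s$, no singular value of $C$ is within $\theta2^{s-1}$ of $t_s$.

\emph{Matching the bands.} Write an exact SVD as $C=\sum_sU_s\Sigma_sW_s^*$, where $\Sigma_s$ holds the singular values in $(t_s,t_{s+1})$, and let $Z_s=2^{-1/2}\left[\begin{smallmatrix}U_s\\W_s\end{smallmatrix}\right]$. Let $\Sh_s$ hold the entries of $\Lambda^{(s)}$ in the same interval, and let $\Zh_s$ be the corresponding columns of $Z^{(s)}$.

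Let $f$ vanish outside $[t_s,t_{s+1}]$, equal one on $[t_s+\theta2^{s-1},t_{s+1}-\theta2^{s-1}]$, and be linear in between. On both spectra it agrees with the indicator of the band. Applying \eqref{eq:key} to $f(t)$ and to $tf(t)$, whose Lipschitz constants are at most $2^{1-s}/\theta$ and $9/\theta$, gives
\begin{equation}\label{eq:two}
\|Z_sZ_s^*-\Zh_s\Zh_s^*\|\le\eta',\qquad
\|Z_s\Sigma_sZ_s^*-\Zh_s\Sh_s\Zh_s^*\|\le\eta'2^s .
\end{equation}
Orthogonal projectors at distance less than one have equal rank. Hence $\Sigma_s$ and $\Sh_s$ have the same size, and exactly $n$ values are kept in total.

The square matrix $P_s=Z_s^*\Zh_s$ satisfies $\|\Zh_s-Z_sP_s\|\le\eta'$, so its singular values lie in $[1-\eta',1]$. Let $O_s$ be its unitary polar factor, so that $\|P_s-O_s\|\le\eta'$, and put $\St_s=O_s^*\Sigma_sO_s$. The second bound in \eqref{eq:two} gives $\|P_s^*\Sigma_sP_s-\Sh_s\|\le\eta'2^s$. Since $\|\Sigma_s\|\le2^{s+2}$, we conclude that
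\begin{equation}\label{eq:final}
\|\Zh_s-Z_sO_s\|\le2\eta',\qquad\|\St_s-\Sh_s\|\le9\eta'2^s .
\end{equation}

\emph{The output.} Set $U=[\,U_sO_s\,]_s$ and $W=[\,W_sO_s\,]_s$, and let $\Sh,\St$ be the direct sums of the $\Sh_s,\St_s$. Then $U$ and $W$ have orthonormal columns and $C=U\St W^*$. Undoing the transposition and the Fourier transform of Section~\ref{sec:reduction} preserves this form and the second bound in \eqref{eq:final}. Keeping the same names for the transformed factors, we have
\begin{equation}\label{eq:exact}
A=U\St W^*.
\end{equation}
Part 2 holds with $E=U(\Sh\St^{-1}-I)U^*$, because $\|\St_s^{-1}\|\le2^{-s}$ gives $\|E\|\le9\eta'\le\epsilon$. Multiplication by $I+E$ changes each singular value by a factor in $[1-\epsilon,1+\epsilon]$, which gives part 1.

Finally, at most $n$ bands are nonempty. By \eqref{eq:final}, the upper and lower blocks of $\sqrt2\,[\,\Zh_s\,]_s$ are within $2\sqrt{2n}\,\eta'<\epsilon/30$ of the two factors of $C$. These blocks and their adjoints are applied by Lemmas~\ref{lem:eig} and \ref{lem:build}, together with an FFT in the Vandermonde case. This proves part 3, with error at most $\epsilon\|z\|/20$. By Theorem~\ref{thm:ldu}, Lemma~\ref{lem:build}, and \eqref{eq:total}, every stage costs $\Ot(m+n)$.
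\end{proof}

\subsection{Regularized inversion}
\begin{proof}[Proof of Corollary~\ref{cor}]
We keep the preceding notation, in which $n$ is the smaller dimension. Let $\varphi(t)=t/(t^2+\lambda^2)$. By \eqref{eq:exact}, $R_\lambda=W\varphi(\St)U^*$. We have $|t\varphi'(t)|\le\varphi(t)$, and every nonempty band $[t_s,2t_s]$ contains a singular value of $A$. On such a band, therefore, $\varphi\le2\|R_\lambda\|$ and $|\varphi'|\le2^{1-s}\|R_\lambda\|$. By \eqref{eq:lip} and \eqref{eq:final},
\[
\|\varphi(\St)-\varphi(\Sh)\|\le18\sqrt n\,\eta'\|R_\lambda\|\le\epsilon\|R_\lambda\|/5 .
\]
Evaluate $W\varphi(\Sh)U^*b$ from right to left, with normwise relative error $\epsilon/20$ in each of the three products. Since $\|\varphi(\Sh)\|\le2\|R_\lambda\|$, the total error is below $\epsilon\|R_\lambda\|\|b\|$. For $A^*$, exchange $U$ and $W$.
\end{proof}

\section{Extensions}\label{sec:ext}
Theorem~\ref{thm:main} applies directly to several other classical ill-conditioned matrices.

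1) The Hilbert matrix is \eqref{eq:C} with $x_i=i$, $y_j=1-j$, and unit scalings. A submatrix of the $N$-point DFT with consecutive columns and arbitrary rows has the form \eqref{eq:V}. For the Hilbert matrix of order $N$ and for these submatrices, all singular values can be found with relative error $\epsilon$ in $N(\log(N/\epsilon))^{O(1)}$ bit operations.

2) The matrix $V^*V$ is the moment matrix of the measure $\sum_j|w_j|^2\delta_{\gamma_j}$. It is Toeplitz for nodes on the unit circle and Hankel for real nodes. When it is specified by nodes and weights satisfying Assumption~\ref{ass}, all of its nonzero eigenvalues are obtained to high relative accuracy in $\Ot(m+n)$ operations.

Three limitations remain. First, we have not optimized the exponent of $\tau$, and it is far too large for practical use. A double precision method would need much narrower windows than our bound on $\mu$ permits. Second, the pivoting argument relies on the product formulas \eqref{eq:elim}. It does not cover higher displacement rank, such as Toeplitz matrices given by their entries. Third, the one-dimensional geometry enters both Lemma~\ref{lem:kernel} and Lemma~\ref{lem:track}. We make no claim for nodes that fill a planar region, or for the NUDFT in two or more dimensions.

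\end{document}
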